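\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tT}{\tilde{\bm T}}
\newcommand{\tD}{\tilde{\bm D}}

\begin{document}

\begin{center}
{\Large \bf An Arrow-Type Barrier for Row-wise Ensembles\\[4pt] of Modified Cholesky Factors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Kang and Deng estimate a precision matrix by averaging its modified Cholesky factors over $M$ random variable orders, and suggest the element-wise median as an alternative. We determine how far such ensembles can be improved. Consider any rule that forms each row of the factor from the regression coefficients and predecessor sets of that variable, treats variables and orders symmetrically, and inflates coefficients by at most a fixed factor. For $p\ge3$ variables and $M\ge2$ orders, no such rule recovers every precision matrix, even from exact factors. Over matrices of degree at most $d$, with $d\ge2$ fixed, whose absolute partial correlations have row sums at most $\epsilon\le1/4$, the best worst-case expected Kullback--Leibler loss per variable from exact factors has order $\epsilon^6+\epsilon^4e^{-\Theta(M)}$. The mean and the median stay at $\epsilon^4$, and thresholding the mean does not help. An explicit combination of quantiles reaches $\epsilon^6$. We also prove that an entry-wise rule which is exact in all dimensions must copy a single order. The consistency theorem stated by Kang and Deng is false.
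\end{abstract}

\section{Introduction}

Discriminant rules, portfolio weights and Gaussian graphical models all depend on the precision matrix $\bm\Omega=\bm\Sigma^{-1}$ of a random vector $\bm X=(X_1,\ldots,X_p)'\sim\mathcal N(\bm0,\bm\Sigma)$. The modified Cholesky decomposition (MCD) of Pourahmadi (1999) \cite{Pou} writes $\bm\Omega=\bm T'\bm D^{-1}\bm T$, where each row of $\bm T$ is a regression of one variable on its predecessors. It needs an order of the variables, which many data sets lack.

One response is to select an order from the data, as in Rajaratnam and Salzman (2013) \cite{RS}. Another is to combine many orders. Zheng et al.\ (2017) \cite{Zheng} averaged the matrix estimates obtained under random orders. Kang and Deng (2017) \cite{KD} instead averaged the factors $\bm T$ and $\bm D$, thresholded the averaged $\bm T$, and then multiplied. They reported good accuracy in small samples and left the element-wise median of the factors for future study. Cao and Zhang (2019) \cite{CZ} developed a Bayesian version of the same construction.

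Theorem 1 of \cite{KD} asserts that the factor average is consistent. An example with two variables refutes this. The more substantial question is whether a better way of combining the factors removes the bias, and if not, how small the bias can be made. We answer it for all rules that combine the regression coefficients of each variable separately, treat variables and orders symmetrically, and have bounded amplification. The rules may be nonlinear or discontinuous, and the diagonal factor may be chosen by an oracle. Let $\epsilon\le1/4$ bound the row sums of the absolute partial correlations, and let $p\ge3$. With exact factors as input, the worst-case Kullback--Leibler loss per variable is of order $\epsilon^4$ for the mean and the median. It can be lowered to $\epsilon^6$ and no further, for any number $M\ge2$ of orders. For graphs of bounded degree, the number of orders needed to reach this floor is of order $\log(1/\epsilon)$, uniformly in $p$.

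The obstruction resembles Arrow's impossibility theorem \cite{Arrow}, with orders as voters and variables as candidates. Kalai (2002) \cite{Kalai} proved a quantitative form of that theorem by Fourier analysis, and Mossel (2012) \cite{Mossel} and Keller (2012) \cite{Keller} extended it. Pennock and Wellman (1999) \cite{PW} proved impossibility results for pooling the Bayesian networks of agents with different beliefs, and Muandet (2022) \cite{Mua} gave an Arrow-type theorem for learning algorithms. These results do not apply directly here. All of our inputs describe the same distribution, the outputs are real numbers, and neither transitivity nor independence of irrelevant alternatives is assumed. The main work is to show that an accurate rule must behave like a yes-or-no vote on each pair of variables. We then use Kalai's Fourier approach, the theorem of Friedgut, Kalai and Naor (2002) \cite{FKN}, the tensorization of maximal correlation due to Witsenhausen (1975) \cite{Wit}, and the pivotal-voter idea of Barber\`a (1980) \cite{Bar}. We know of no earlier lower bound for this class of ensembles.

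Section \ref{sec:mcd} reviews the factor ensemble and gives the example. Section \ref{sec:rules} defines the rules and constructs two corrected ones. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses their scope. All proofs are in the Appendix.

\section{Revisit of the Ensemble of Cholesky Factors}\label{sec:mcd}

A \emph{profile} is a list of $M$ orders of $\{1,\ldots,p\}$. Let $S_{ik}$ be the set of predecessors of $i$ in the $k$th order. Let $a_{ijk}$ be the coefficient of $X_j$ in the population regression of $X_i$ on the variables in $S_{ik}$, with $a_{ijk}=0$ for $j\notin S_{ik}$. In the original labels, the MCD under the $k$th order is
\[
\bm\Omega=\bm T_k'\bm D_k^{-1}\bm T_k,\qquad \bm T_k=\bm I-(a_{ijk})_{i,j},
\]
where $\bm D_k$ holds the residual variances. Write $\cA_{ij}=\{k:j\in S_{ik}\}$ for the set of orders in which $j$ precedes $i$.

An ensemble produces $\tT=\bm I-(\tilde a_{ij})$ with $\tilde a_{ii}=0$, a positive diagonal matrix $\tD$, and $\tilde{\bm\Omega}=\tT'\tD^{-1}\tT$. We use the first loss of \cite{KD},
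\[
\Delta=p^{-1}\{\tr(\bm\Sigma\tilde{\bm\Omega})-\log\det(\bm\Sigma\tilde{\bm\Omega})-p\},
\]
which is infinite if $\tilde{\bm\Omega}$ is singular. Let $\bm V=\tT\bm\Sigma\tT'$ be the covariance matrix of the residuals $\tT\bm X$, and let $\bm R$ be their correlation matrix. Direct calculation gives
\begin{equation}\label{eq:loss}
p\Delta=\sum_{i=1}^p\Big(\frac{V_{ii}}{\tilde D_{ii}}-1-\log\frac{V_{ii}}{\tilde D_{ii}}\Big)-\log\det\bm R .
\end{equation}
The best diagonal factor is therefore $\tilde D_{ii}=V_{ii}$, and the loss can vanish only if the residuals are uncorrelated.

For example, take two variables with unit variances and correlation $r\ne0$. Suppose that a fraction $m$ of the orders puts $X_2$ first. The factor average has residuals $X_1-mrX_2$ and $X_2-(1-m)rX_1$, whose covariance is
\[
V_{12}=m(1-m)r^3 .
\]
Now use $M=2$ random orders, least squares and no threshold, as Theorem 1 of \cite{KD} permits. With probability $1/2$ we have $m=1/2$, and the estimate converges to a wrong matrix as the sample size grows. The proof in \cite{KD} treats the population factors $\bm T_k$ as equal, but they depend on the order.

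Except in Corollary \ref{cor:sample}, we give the ensemble the exact population factors. We define $\Risk(\bm\Omega)=E\Delta$, where the expectation is over $M$ independent uniformly random orders. This isolates the error made by the combination step.

\section{Ensemble Rules and the Proposed Corrections}\label{sec:rules}

A \emph{row rule} computes the vector $(\tilde a_{ij})_j$ as a function of $i$ and of the $M$ regressions $(S_{ik},(a_{ijk})_j)$, $k=1,\ldots,M$. It may depend on $p$ and $M$. We consider three conditions.
\begin{itemize}
\item[(C1)] Relabeling the variables in the input relabels the output in the same way.
\item[(C2)] $|\tilde a_{ij}|\le K\max_k|a_{ijk}|$ for a constant $K\ge1$.
\item[(C3)] Permuting the $M$ regressions does not change the output.
\end{itemize}
The mean, the mean with a fixed threshold, trimmed means and the element-wise median satisfy all three with $K=1$. So does every convex combination of the $M$ rows whose weights are computed symmetrically from those rows and predecessor sets.

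A rule is \emph{entry-wise} if $\tilde a_{ij}=F(\cA_{ij},(a_{ijk})_{k\in\cA_{ij}})$ for one function $F$ used in all entries and all dimensions, with $F(\cA,\bm0)=0$ for every $\cA$. In particular $F=0$ when $\cA$ is empty.

Let $\rho_{ij}=-\omega_{ij}/\sqrt{\omega_{ii}\omega_{jj}}$ for $i\ne j$ be the partial correlations, and put $\rho_{ii}=0$. Define
\[
\cG_p(d,\epsilon)=\Big\{\bm\Omega\succ0:\ \max_i\#\{j:\rho_{ij}\ne0\}\le d,\ \ \max_i\sum_j|\rho_{ij}|\le\epsilon\Big\}.
\]
To see how the mean can be improved, scale $\bm\Omega$ to have unit diagonal. For $k\in\cA_{ij}$, the coefficient $a_{ijk}$ equals $\rho_{ij}+\sum_l\xi_{lk}\rho_{il}\rho_{lj}$ up to third-order terms, where $\xi_{lk}$ indicates that $l$ follows $i$ in the $k$th order. Averaging over $\cA_{ij}$ gives each two-step path the weight $1/3$. Uncorrelated residuals turn out to require the weight $1/4$. The following two summaries of $(t_k)_{k\in\cA_{ij}}$ achieve this weight.

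\emph{Quantile correction.} Put $N=(d+2)!/2$. For $r=1,\ldots,N$, let $q_r$ be the smallest number at which the empirical distribution function of the $t_k$ reaches $(r-1/2)/N$. Set
\begin{equation}\label{eq:quant}
\psi(t)=\frac{3}{2N}\sum_{r=1}^Nq_r-\frac{q_1+q_N}{4}.
\end{equation}

\emph{Linear correction.} Put $u_k=(p-1-|S_{ik}|)/(p-2)$ and $w_k=-\frac{3(p-2)}{2(p+1)}(u_k-\frac13)$. With $\bar w$ the average of $w_k$ over $\cA_{ij}$, set
\begin{equation}\label{eq:lin}
\psi(t)=\frac1{|\cA_{ij}|}\sum_{k\in\cA_{ij}}(1+w_k-\bar w)\,t_k .
\end{equation}

\begin{algorithm}\label{alg}
~

\textbf{Step 1}: Draw $M$ random orders and obtain the coefficients $a_{ijk}$.

\textbf{Step 2}: For $i\ne j$, set $\tau_{ij}=0$ if $\cA_{ij}=\emptyset$, $\tau_{ij}=1$ if $|\cA_{ij}|=M$, and $\tau_{ij}=1/2$ otherwise.

\textbf{Step 3}: Set $\tilde a_{ij}=\tau_{ij}\,\psi((a_{ijk})_{k\in\cA_{ij}})$, using \eqref{eq:quant} or \eqref{eq:lin}, with $\psi=0$ on the empty list.

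\textbf{Step 4}: Let $\tilde D_{ii}$ be the variance of $X_i-\sum_j\tilde a_{ij}X_j$, and return $\tT'\tD^{-1}\tT$.
\end{algorithm}

Both versions of $\psi$ commute with adding a constant and with multiplying by a positive number. Both are $2$-Lipschitz in the maximum norm. For \eqref{eq:lin}, this holds because the $w_k$ lie in an interval of length at most $3/2$, so their mean absolute deviation is at most $3/4$. Hence Algorithm \ref{alg} satisfies (C1)--(C3) with $K=2$. Its quantile version is entry-wise.

\section{Lower Bounds and Their Sharpness}\label{sec:theory}

We begin with an exact statement, which needs no continuity, boundedness or symmetry between the orders.

\begin{theorem}\label{thm:dict}
Fix $M$ and an entry-wise rule. Suppose that for every $p\le M+2$, every $\bm\Omega\succ0$ and every profile, some positive diagonal $\tD$ gives $\tT'\tD^{-1}\tT=\bm\Omega$. Then there is one index $k^*$ such that $\tT=\bm T_{k^*}$ for all inputs.
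\end{theorem}

Theorem \ref{thm:dict} leaves open whether the error could vanish as $M\to\infty$, and it does not cover general row rules. The main theorem settles both points with eight explicit matrices. For $s\in\{1,2\}^3$ and $0<\theta\le1/8$, let $\bm\Omega_s^{-1}$ be block diagonal, with $\lfloor p/3\rfloor$ copies of
\begin{equation}\label{eq:test}
\begin{pmatrix}s_1&\theta&\theta\\ \theta&s_2&\theta\\ \theta&\theta&s_3\end{pmatrix}
\end{equation}
followed by an identity block. Its eigenvalues lie in $[1/2,3]$. Its partial correlations lie in $[0,\theta]$, so $\bm\Omega_s\in\cG_p(2,2\theta)$.

Let $z_{ij}\in\{-1,1\}^M$ have $k$th coordinate $z_{ijk}=1$ exactly when $j$ precedes $i$ in the $k$th order. Write $\|\cdot\|$ for the $L^2$ norm over the random profile. Under $\bm\Omega_{(1,1,1)}$, define
\[
\kappa=\min_{k,\,\pm}\Big\|\frac{\tilde a_{12}}{\theta}-\frac{1\pm z_{12k}}2\Big\| .
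\]
This measures how far the rule is, on that matrix, from following a single order or its reverse.

\begin{theorem}\label{thm:lower}
There are $c,\theta_0>0$, depending only on $K$, such that the following holds for all $p\ge3$, $M\ge2$ and $0<\theta\le\theta_0$, and for any choice of $\tD$, even one that uses $\bm\Omega$.
\begin{itemize}
\item[(a)] Every row rule satisfying (C1) and (C2) has $\max_s\Risk(\bm\Omega_s)\ge\theta^6(c\kappa^2-\theta^{2/3})$.
\item[(b)] Every row rule satisfying (C1)--(C3) has $\max_s\Risk(\bm\Omega_s)\ge c(\theta^6+9^{-M}\theta^4)$.
\end{itemize}
\end{theorem}

The two ensembles of \cite{KD} fall short of this limit. The next theorem also covers a threshold selected by BIC, which is not a row rule.

\begin{theorem}\label{thm:mean}
There are absolute constants $c,C,\theta_0>0$ such that the following holds for $p\ge3$ and $M\ge2$. Let $\tT$ be the element-wise median of the $\bm T_k$, or their mean with off-diagonal entries hard-thresholded at a level $\delta\ge0$ that may depend on $\bm\Omega$ and the profile. Then $\Risk(\bm\Omega_{(1,1,1)})\ge c\theta^4$ for every $\theta\le\theta_0$ and any $\tD$. Conversely, the unthresholded mean and the median, applied to both factors, have $\Delta\le C\epsilon^4$ on $\cG_p(d,\epsilon)$ for all $d$ and all $\epsilon\le1/4$.
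\end{theorem}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for $p\ge3$, $M\ge2$, $\epsilon\le1/4$ and $\bm\Omega\in\cG_p(d,\epsilon)$, Algorithm \ref{alg} satisfies
\[
\Risk(\bm\Omega)\le C(\epsilon^6+\eta_M\epsilon^4).
\]
Here $\eta_M=\exp\{-M/(8N^2)\}$ for the quantile correction and $\eta_M=1/M$ for the linear correction.
\end{theorem}

The bound for the linear correction does not involve $d$, so it needs no sparsity. Taking $\theta=\min(\epsilon/2,\theta_0)$ in Theorem \ref{thm:lower}(b) and combining it with Theorem \ref{thm:upper} gives the best attainable rate.

\begin{corollary}\label{cor:rate}
Let $d\ge2$, $K\ge2$, $p\ge3$, $M\ge2$ and $0<\epsilon\le1/4$. With the infimum over all row rules satisfying (C1)--(C3) and all choices of $\tD$,
\[
c_K\big(\epsilon^6+9^{-M}\epsilon^4\big)\le\inf\sup_{\bm\Omega\in\cG_p(d,\epsilon)}\Risk(\bm\Omega)\le C\big(\epsilon^6+e^{-M/(8N^2)}\epsilon^4\big).
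\]
\end{corollary}

For fixed $d$ and $K$, a number of orders proportional to $\log(1/\epsilon)$ is thus necessary and sufficient for risk $O(\epsilon^6)$ as $\epsilon\to0$.

The lower bound persists when the factors are estimated, provided that the rule is stable. Call a row rule \emph{Lipschitz} if any two inputs $a,a^*$ with the same predecessor sets satisfy
\[
\sum_j(\tilde a_{ij}-\tilde a^*_{ij})^2\le K^2\sum_j\max_k(a_{ijk}-a^*_{ijk})^2 .
\]
Means, trimmed means, medians and both corrections are Lipschitz.

\begin{corollary}\label{cor:sample}
Fix $K$ and $\theta\le\theta_0$ as in Theorem \ref{thm:lower}. Let $p\ge3$ and $M\ge2$ vary with $n$ so that $p\log(2M)=o(n)$. From $n$ independent observations, fit each regression by minimizing the residual sum of squares plus $\lambda$ times the $L_1$ norm, with all penalties satisfying $0\le\lambda=o(n/p)$ uniformly. Combine the fits by a Lipschitz row rule satisfying (C1)--(C3), threshold at a level $\delta=o(p^{-1/2})$, and use any $\tD$. Then, for some $c>0$ depending only on $K$,
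\[
\liminf_{n\to\infty}\ \max_s\ {\Pr}_{\bm\Omega_s}(\Delta\ge c\theta^6)>0 .
\]
In particular, the estimator is not consistent in Frobenius norm for all eight values of $s$.
\end{corollary}

For $p\ge3$ and $M\ge2$, the hypotheses of Theorem 1 in \cite{KD} imply these conditions on $p$, $M$, $\lambda$ and $\delta$. That theorem therefore cannot be repaired by replacing the mean with another rule of this kind.

\section{Discussion}\label{sec:disc}

Within the class (C1)--(C3), the worst-case loss of the factor ensemble can be improved from $\epsilon^4$ to $\epsilon^6$, and the exponent $6$ is optimal. We have not determined the best constant in the exponent of the term $e^{-\Theta(M)}$. Our upper bounds concern the combination error only, and we make no claim about the performance of Algorithm \ref{alg} in small samples. Nor do the lower bounds conflict with the simulations of \cite{KD}, where $n=50$ and a reduction in variance may outweigh the bias.

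Locality and both symmetries are needed. The average of the products $\bm T_k'\bm D_k^{-1}\bm T_k$ is exact but is not a row rule. Copying one order is exact but violates (C3). A rule that looks for the regression of $X_i$ on $X_1,\ldots,X_{i-1}$ among its inputs becomes exact as $M\to\infty$ for fixed $p$, but violates (C1). Three variables are also needed, since for $p=2$ and odd $M$ the median is exact.

Rules that use the residual variances or the raw data when forming $\tT$ are outside Theorem \ref{thm:lower}. Its proof rests on the fact that the regression coefficients of $X_i$ do not involve $\Sigma_{ii}$. The accuracy attainable with this additional information remains open.

\section{Appendix}

Let $\cF_i$ be the $\sigma$-field generated by $S_{i1},\ldots,S_{iM}$, and let $\cL=L^2(\cF_1)+L^2(\cF_2)$. Note that $z_{ij}=-z_{ji}$ is measurable for both $\cF_i$ and $\cF_j$.

\begin{lemma}\label{lem:corr}
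If $g_i\in L^2(\cF_i)$ and $E(g_i\mid z_{12})=0$ for $i=1,2$, then $\|g_1\|+\|g_2\|\le2\|g_1+g_2\|$.
\end{lemma}

\begin{proof}
Consider one order, conditioned on $2$ preceding $1$. Let $B$ be the set of variables before $2$ and $B'$ the set after $1$. They carry the same information as the predecessor sets of $2$ and $1$. Reversing the order and exchanging $1$ and $2$ shows that $(B,B')$ is exchangeable. Hence $g\mapsto E\{g(B')\mid B\}$ is self-adjoint on functions of a subset of $\{3,\ldots,p\}$. Given $B$, the variables after $2$ are uniformly ordered, so
\[
\Pr(U\subseteq B'\mid B)=\frac{1\{U\cap B=\emptyset\}}{|U|+1}=\frac1{|U|+1}\sum_{U'\subseteq U}(-1)^{|U'|}1\{U'\subseteq B\}.
\]
The operator is thus triangular in the basis $1\{U\subseteq\cdot\}$, with eigenvalues $(-1)^{|U|}/(|U|+1)$. Its norm on centered functions is $1/2$. The same holds when $1$ precedes $2$.

Given $z_{12}$, the $M$ orders are independent. The corresponding operator is a tensor product and again has norm $1/2$ on centered functions. Averaging over $z_{12}$ and using Cauchy--Schwarz gives $|Eg_1g_2|\le\|g_1\|\|g_2\|/2$. Therefore
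\[
\|g_1+g_2\|^2\ge\|g_1\|^2+\|g_2\|^2-\|g_1\|\|g_2\|\ge(\|g_1\|+\|g_2\|)^2/4 .\qedhere
\]
\end{proof}

For $h:\{-1,1\}^M\to\mathbb R$, write $h(z)=\sum_U\hat h(U)\prod_{k\in U}z_k$, and let
\[
\Gamma(h)=\dist\big(h(z_{13})h(z_{23}),\cL\big)
\]
in the norm $\|\cdot\|$. We use the following theorem of \cite{FKN}. If $h$ takes values in $\{-1,1\}$ and $W_1=\sum_k\hat h(\{k\})^2$, then $\min_{k,\pm}\|h\pm z_k\|^2\le C(1-W_1)$ for an absolute constant $C$.

\begin{lemma}\label{lem:add}
(a) If $h$ is odd with values in $\{-1,1\}$, then $\min_{k,\pm}\|h\pm z_k\|\le C\,\Gamma(h)$ for an absolute constant $C$.

(b) If $M\ge2$, $h$ is invariant under permutations of its coordinates, and $h(\bm1)-h(-\bm1)\ge1$, then $\Gamma(h)\ge6^{-M/2}/(4M^2)$.
\end{lemma}

\begin{proof}
(a) Put $H=h(z_{13})h(z_{23})$ and $\sigma=\sum_U3^{-|U|}\hat h(U)^2$. Since $Ez_{13k}z_{23k}=1/3$, we have $EH=\sigma$. Hence $q=\|E(H\mid z_{12})\|^2\ge\sigma^2$.

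Given $\cF_1$, the signs $z_{23k}$ are independent. Each is determined if $1$ lies between $2$ and $3$, and is fair otherwise. So the variables $m_k=E(z_{23k}\mid\cF_1)$ are independent, with mean $0$ and second moment $1/3$. Since
\[
E(H\mid\cF_1)=h(z_{13})\sum_U\hat h(U)\prod_{k\in U}m_k ,
\]
we obtain $\|E(H\mid\cF_1)\|^2=\sigma$. The same holds for $\cF_2$.

The space $\cL$ is the orthogonal sum of the functions of $z_{12}$ and the sums $g_1+g_2$ in Lemma \ref{lem:corr}. For such a sum,
\[
|E\{H(g_1+g_2)\}|\le\sqrt{\sigma-q}\,(\|g_1\|+\|g_2\|)\le2\sqrt{\sigma-q}\,\|g_1+g_2\| .
\]
The projection of $H$ on $\cL$ thus has squared norm at most $q+4(\sigma-q)\le4\sigma-3\sigma^2$. As $h$ is odd, $\sigma\le W_1/3+(1-W_1)/27$. It follows that
\[
\Gamma(h)^2\ge(1-\sigma)(1-3\sigma)\ge\tfrac{16}{27}(1-W_1),
\]
and the theorem of \cite{FKN} applies.

(b) Along a path from $-\bm1$ to $\bm1$, some change of one coordinate moves $h$ by at least $1/M$. By symmetry, there are $x,x'$ differing only in coordinate $1$, and $y,y'$ differing only in coordinate $2$, with
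\[
|h(x)-h(x')|\,|h(y)-h(y')|\ge M^{-2}.
\]
Three signs come from an order of $\{1,2,3\}$ unless $z_{12k}=z_{23k}=-z_{13k}$. Set $z_{12k}=-y_1$ for $k=1$ and $z_{12k}=x_k$ for $k\ne1$. Then all four choices $z_{13}\in\{x,x'\}$, $z_{23}\in\{y,y'\}$ are possible, and each resulting triple has probability $6^{-M}$.

Let $\mathcal H$ be generated by $z_{12},z_{13},z_{23}$. Exchanging $2$ and $3$ in an order where they lie on the same side of $1$ preserves $S_{1k}$. Hence, for $g_1\in L^2(\cF_1)$, the variable $E(g_1\mid\mathcal H)$ depends only on $(z_{12},z_{13})$. Likewise $E(g_2\mid\mathcal H)$ depends only on $(z_{12},z_{23})$. The alternating sum over the four choices annihilates both. So $|h(z_{13})h(z_{23})-E(g_1+g_2\mid\mathcal H)|\ge1/(4M^2)$ on one of the four events. Conditional expectation contracts the $L^2$ norm, which proves (b).
\end{proof}

Now fix a row rule satisfying (C2), and consider the first block of $\bm\Omega_s$. Until the end of the proof of Theorem \ref{thm:lower}, constants depend only on $K$. Put $v_j=1/s_j$. For $\{i,j,l\}=\{1,2,3\}$, the coefficient $a_{ijk}$ equals $0$, $\theta v_j$ or $\theta(s_l-\theta)/(s_js_l-\theta^2)$, all of which lie in $[0,\theta v_j]$. Coefficients between different blocks vanish. By (C2), $\tT$ is block diagonal and
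\[
\tilde a_{ij}=\theta v_j\phi_{ij},\qquad|\phi_{ij}|\le K .
\]
The key fact is that \emph{$\phi_{ij}$ is $\cF_i$-measurable and does not depend on $s_i$}. Expanding the covariance of two residuals gives the exact identity
\begin{align}\label{eq:V}
V_{12}/\theta={}&1-\phi_{12}-\phi_{21}+\theta v_3(\phi_{13}\phi_{23}-\phi_{13}-\phi_{23})\nonumber\\
&+\theta^2(v_1v_2\phi_{12}\phi_{21}+v_2v_3\phi_{12}\phi_{23}+v_1v_3\phi_{21}\phi_{13}),
\end{align}
and the same identity holds after any permutation of the indices. For each profile, define
\[
\gamma=\theta^{-3}\max_s\ \max_{1\le i<j\le3}|V_{ij}| .
\]

\begin{lemma}\label{lem:bool}
For every profile, $|\phi_{12}(1-\phi_{12})|\le C(\gamma+\theta^{1/3})$ at $s=(1,1,1)$.
\end{lemma}

\begin{proof}
We may assume $\gamma\le1$. Let $\partial_l$ denote the value at $s_l=1$ minus the value at $s_l=2$. For $\{i,j,l\}=\{1,2,3\}$, let $\mu_l$ be the maximum of $|\partial_l\phi_{ij}|$ and $|\partial_l\phi_{ji}|$ over the other coordinates of $s$. From \eqref{eq:V}, from its image under $\partial_2$, and by permuting indices,
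\begin{equation}\label{eq:first}
\phi_{ij}+\phi_{ji}=1+O(\theta),\qquad\partial_j\phi_{ij}=O(\theta\mu_j+\theta^2).
\end{equation}

Put $x=\partial_2\phi_{13}$, $y=\partial_1\phi_{23}$ and $\alpha=\phi_{12}|_{s_2=1}$. These are functions of $s_3$ alone. By \eqref{eq:first},
\[
\partial_2(v_2\phi_{12})=\alpha/2+O(\theta),\qquad\partial_1(v_1\phi_{21})=(1-\alpha)/2+O(\theta).
\]
Apply $\partial_1\partial_2$ to \eqref{eq:V} and divide by $\theta^2$. The terms linear in $\phi$ disappear, leaving
\begin{equation}\label{eq:mixed}
\tfrac14\alpha(1-\alpha)+v_3L=O(\gamma+\theta),\qquad L=\frac{xy}{\theta}+\frac{\alpha y+(1-\alpha)x}{2}.
\end{equation}
In particular $xy=O(\theta)$. By \eqref{eq:first}, $|x|=\mu_2+O(\theta)$ and $|y|=\mu_1+O(\theta)$. Hence $\mu_1\mu_2=O(\theta)$. In the same way, $\mu_1\mu_3$ and $\mu_2\mu_3$ are $O(\theta)$.

If $\mu_3>\theta^{1/3}$, then $\mu_1,\mu_2=O(\theta^{2/3})$. So $L=O(\theta^{1/3})$, and \eqref{eq:mixed} proves the claim.

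Suppose instead that $\mu_3\le\theta^{1/3}$. By \eqref{eq:first}, $\partial_3x$ and $\partial_3y$ are $O(\theta\mu_3+\theta^2)$, and by definition $|\partial_3\alpha|\le\mu_3$. Thus $\partial_3L=O(\theta^{1/3})$. Multiply \eqref{eq:mixed} by $s_3$ and apply $\partial_3$. Since $\partial_3s_3=-1$, this yields $\alpha(1-\alpha)=O(\gamma+\theta^{1/3})$ at $s_3=1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:dict}]
By \eqref{eq:loss}, the residuals are always uncorrelated.

First take $p=2$ and a profile with $\cA_{12}=\cA$. For $a,b>0$ with $ab<1$, let $\Sigma_{11}=1/b$, $\Sigma_{22}=1/a$ and $\Sigma_{12}=1$. Put $u(a)=F(\cA,a\bm1)$ and $v(b)=F(\cA^c,b\bm1)$. The residual covariance is
\[
1+u(a)v(b)-u(a)/a-v(b)/b=0 .
\]
On a rectangle $(0,r)\times(0,1/r)$, taking differences in both arguments gives
\[
\{u(a)-u(a')\}\{v(b)-v(b')\}=0 .
\]
So $u$ or $v$ is constant there. If $v$ is constant, the equation forces $v/b$ to be free of $b$, so $v=0$ and $u(a)=a$. In the other case $u=0$ and $v(b)=b$. Any two such rectangles overlap, so the same case holds on all of them. Hence $F(\cA,a\bm1)=af(\cA)$ for $a>0$, where $f(\cA)\in\{0,1\}$ and $f(\cA)+f(\cA^c)=1$. Since $f(\emptyset)=0$, the full set has $f=1$.

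Next fix a nonempty $\cA$ and real numbers $t=(t_k)_{k\in\cA}$. Let $X_2$, $Z_0$ and $Z_k$, $k\in\cA$, be independent standard normal variables. Consider the $|\cA|+2$ variables
\[
X_1=Z_0+\sum_{k\in\cA}Z_k,\qquad X_2,\qquad Y_k=Z_k-t_kX_2\quad(k\in\cA).
\]
Let order $k$ begin with $X_2,Y_k,X_1$ if $k\in\cA$, and with $X_1,X_2$ otherwise. All coefficients in the regressions for $X_2$ vanish, so its combined residual is $X_2$. For $k\in\cA$, the fitted value of $X_1$ is $Y_k+t_kX_2$. The combined residual of $X_1$ is therefore
\[
X_1-F(\cA,t)X_2-\sum_{k\in\cA}f(\{k\})Y_k .
\]
It is uncorrelated with $X_2$, so $F(\cA,t)=\sum_{k\in\cA}f(\{k\})t_k$. Taking the full set and $t=\bm1$ gives $\sum_kf(\{k\})=1$. Exactly one of these numbers is $1$, and its index is $k^*$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
Under $\bm\Omega_s$, choose in each block \eqref{eq:test} a pair $i\ne j$ with the largest $|R_{ij}|$. Let $J_s$ be $p^{-1}$ times the sum of $R_{ij}^2$ over the chosen pairs. Fischer's inequality gives $\det\bm R\le\prod(1-R_{ij}^2)$ over any disjoint pairs. So \eqref{eq:loss} implies $\Delta\ge J_s$. By (C1), the blocks contribute equally in expectation. Also $\lfloor p/3\rfloor\ge p/5$, and $V_{ii}\le3$ when $\theta_0$ is small. Averaging over the eight values of $s$ gives
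\begin{equation}\label{eq:J}
\max_s\Risk(\bm\Omega_s)\ge\max_sEJ_s\ge\theta^6\|\gamma\|^2/360 .
\end{equation}

From now on evaluate $\phi_{ij}$ at $s=(1,1,1)$, and put $\zeta=\theta(1+\|\gamma\|)$. By (C1), the function $f(z)=E(\phi_{ij}\mid z_{ij}=z)$ is the same for all distinct $i,j\le3$. By \eqref{eq:V}, $\|\phi_{12}+\phi_{21}-1\|\le C\zeta$. Split this variable into its conditional mean given $z_{12}$ and the orthogonal remainder, and apply Lemma \ref{lem:corr} to the remainder. This gives
\[
\|f(z_{12})+f(-z_{12})-1\|\le C\zeta,\qquad\|\phi_{ij}-f(z_{ij})\|\le C\zeta .
\]
The odd function $h(z)=f(z)-f(-z)$ therefore satisfies $|h|\le2K$ and
\begin{equation}\label{eq:h}
\|2\phi_{ij}-1-h(z_{ij})\|\le C\zeta .
\end{equation}
Solving \eqref{eq:V} for $\phi_{13}\phi_{23}$ gives
\[
\phi_{13}\phi_{23}=\Big(\phi_{13}+\frac{\phi_{12}-1}{\theta}\Big)+\Big(\phi_{23}+\frac{\phi_{21}}{\theta}\Big)+O(\theta+\theta\gamma).
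\]
The two brackets are measurable for $\cF_1$ and $\cF_2$ respectively. Hence $(2\phi_{13}-1)(2\phi_{23}-1)$ is within $C\zeta$ of $\cL$. By \eqref{eq:h} and boundedness,
\begin{equation}\label{eq:Gamma}
\Gamma(h)\le C\zeta .
\end{equation}

(a) Put $\eta=\|\gamma\|+\theta^{1/3}$, so that $\zeta\le\eta$. Lemma \ref{lem:bool} and \eqref{eq:h} give $\|h^2-1\|\le C\eta$. Let $b(z)$ be the sign of $h(z)$, with $b(z)=z_1$ when $h(z)=0$. Then $b$ is odd and $|h-b|\le|h^2-1|$. So $\|h-b\|\le C\eta$, and $\Gamma(b)\le C\eta$ by \eqref{eq:Gamma}. Lemma \ref{lem:add}(a) and \eqref{eq:h} now give
\begin{equation}\label{eq:kappa}
\kappa\le C(\|\gamma\|+\theta^{1/3}).
\end{equation}
Together with \eqref{eq:J}, this proves (a).

(b) Under (C3), the norm in the definition of $\kappa$ does not depend on $k$. The triangle inequality for $k=1,2$ gives $2\kappa\ge1/\sqrt2$. By \eqref{eq:kappa}, $\|\gamma\|\ge c$ when $\theta_0$ is small.

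On the event $z_{12}=-\bm1$, which has probability $2^{-M}$, condition (C2) forces $\phi_{12}=0$. So \eqref{eq:h} gives $|1+h(-\bm1)|\le C2^{M/2}\zeta$. Either $\zeta\ge c2^{-M/2}$, or $h(-\bm1)\le-1/2$. In the second case Lemma \ref{lem:add}(b) applies, because $h$ is odd and is symmetric by (C3). Then \eqref{eq:Gamma} gives $\zeta\ge c6^{-M/2}M^{-2}$. In both cases $\zeta\ge c3^{-M}$. Since $\|\gamma\|\ge c$, we have $\zeta\le C\theta\|\gamma\|$. Thus $\|\gamma\|^2\ge c(1+9^{-M}\theta^{-2})$, and \eqref{eq:J} proves (b).
\end{proof}

The upper bounds share an expansion. The loss is invariant, and the unthresholded rules in Theorems \ref{thm:mean} and \ref{thm:upper} are equivariant, under positive rescaling of the variables. So we may take $\bm\Omega=\bm I-\bm P$ with $\bm P=(\rho_{ij})$. Put $\bm Q=(|\rho_{ij}|)$. For matrices, $O(\cdot)$ refers to the larger of the maximum absolute row sum and column sum. This norm is submultiplicative and dominates the spectral norm. If $U$ is the complement of $S$, the regression of $\bm X_U$ on $\bm X_S$ has coefficient matrix $(\bm I-\bm P_{UU})^{-1}\bm P_{US}$ and residual covariance $(\bm I-\bm P_{UU})^{-1}$. The Neumann series gives $\bm D_k=\bm I+O(\epsilon^2)$ and, for $k\in\cA_{ij}$,
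\begin{equation}\label{eq:series}
|a_{ijk}-\rho_{ij}-Y_{ijk}|\le\sum_{m\ge3}(\bm Q^m)_{ij},\qquad Y_{ijk}=\sum_{l\ne i,j}\xi_{lk}\rho_{il}\rho_{lj}.
\end{equation}
Here $|Y_{ijk}|\le(\bm Q^2)_{ij}$. Under (C2) with $K\le2$, the norm of $\bm I-\tT$ is at most $2\epsilon/(1-\epsilon)\le2/3$. Hence the eigenvalues of $\bm V$ and $\bm R$ lie between positive absolute constants.

\begin{proof}[\bf Proof of Theorem \ref{thm:mean}]
For the lower bound, we show that in each block, with probability bounded below uniformly in $M$, some off-diagonal entry has $|V_{ij}|\ge c\theta^2$. The inequality $\Delta\ge J_s$ then gives the result. At $s=(1,1,1)$, the ratio $a_{12k}/\theta$ is $0$ if $1$ precedes $2$, is $1$ for the relative order $213$, and is $1/(1+\theta)$ if $1$ is last in its block. Let $m_{ij}=|\cA_{ij}|/M$, and let $\ell_i$ be the fraction of orders in which $i$ is last in its block.

For the mean, $\phi_{ij}=m_{ij}-\theta\ell_i+O(\theta^2)$. So \eqref{eq:V} gives
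\[
V_{12}=\theta^2(m_{31}m_{32}-\ell_3)+O(\theta^3).
\]
As $M\to\infty$, we have $m_{ij}\to1/2$ and $\ell_3-m_{31}m_{32}\to1/12$ in probability. For each $M\ge2$, all these quantities are positive when one order is $321$ and the others are $123$. Hence there is an absolute $c_0>0$ such that, with probability at least $c_0$, all of them are at least $c_0$. On this event, if thresholding removes no entry of the block, then $|V_{12}|\ge c_0\theta^2/2$ for small $\theta$. If it removes entry $(i,j)$, then $\phi_{ij}+\phi_{ji}\le1-c_0$, and $V_{ij}\ge c_0\theta-O(\theta^2)$. This covers all $\delta$ simultaneously.

The median equals the mean when $M=2$. For $M\ge3$, consider the event that $m_{31},m_{32}>1/2$ and that each of $123$ and $213$ occurs fewer than $M/2$ times. By the central limit theorem, its probability tends to a positive normal orthant probability. It is also positive for each $M\ge3$: take $\lceil M/2\rceil-1$ copies of each of $123$ and $213$, one copy of $132$, and one of $231$ if $M$ is even. On this event $\phi_{13}=\phi_{23}=0$. Moreover, $(1+\theta)\phi_{12}$ equals $0$, $1/2$ or $1$ according as $m_{12}$ is below, equal to or above $1/2$, and likewise for $\phi_{21}$. So $\phi_{12}+\phi_{21}=1/(1+\theta)$, and $V_{12}=\theta^2+O(\theta^3)$.

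For the upper bound, let $\tau^*_{ij}$ be the mean or median of the $M$ indicators $1\{k\in\cA_{ij}\}$. Then $\tau^*_{ij}+\tau^*_{ji}=1$. Both operations are $1$-Lipschitz in the maximum norm, so \eqref{eq:series} gives $\tT=\bm I-(\tau^*_{ij}\rho_{ij})+O(\epsilon^2)$. Since $\bm\Sigma=\bm I+\bm P+O(\epsilon^2)$, both $\bm V$ and $\tD$ are $\bm I+O(\epsilon^2)$. Now \eqref{eq:loss} gives $\Delta\le C\epsilon^4$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
Put $\psi_{ij}=\psi((Y_{ijk})_{k\in\cA_{ij}})$, so that $|\psi_{ij}|\le2(\bm Q^2)_{ij}$. Let $\bm B_1=(\tau_{ij}\rho_{ij})$ and $\bm B_2=(\tau_{ij}\psi_{ij})$, both with zero diagonal. By \eqref{eq:series} and the properties of $\psi$,
\[
\tT=\bm I-\bm B_1-\bm B_2+O(\epsilon^3).
\]
Since $\bm B_1+\bm B_1'=\bm P$ and $\bm\Sigma=\bm I+\bm P+\bm P^2+O(\epsilon^3)$, multiplication gives
\[
\bm V=\bm I+\bm G+O(\epsilon^3),\qquad\bm G=\bm B_1'\bm B_1-\bm B_2-\bm B_2' .
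\]
Fix $i\ne j$ and put $W=(\bm P^2)_{ij}$. As $\tau_{ij}+\tau_{ji}=1$,
\[
G_{ij}=\sum_{l\ne i,j}\Big(\tau_{li}\tau_{lj}-\frac14\Big)\rho_{il}\rho_{lj}-\tau_{ij}\Big(\psi_{ij}-\frac W4\Big)-\tau_{ji}\Big(\psi_{ji}-\frac W4\Big).
\]
Each $\tau$ differs from $1/2$ with probability $2^{1-M}\le2\eta_M$. We claim that
\begin{equation}\label{eq:claim}
\|\tau_{ij}(\psi_{ij}-W/4)\|^2\le C\eta_M(\bm Q^2)_{ij}^2 .
\end{equation}
Granting this, the triangle inequality gives $EG_{ij}^2\le C\eta_M(\bm Q^2)_{ij}^2$. Hence $E\sum_{i\ne j}V_{ij}^2\le Cp(\eta_M\epsilon^4+\epsilon^6)$. Step 4 of Algorithm \ref{alg} makes $p\Delta=-\log\det\bm R$. Since $\tr\bm R=p$, the eigenvalue bounds give $-\log\det\bm R\le C\sum_{i\ne j}V_{ij}^2$, which proves the theorem.

To prove \eqref{eq:claim}, condition on a nonempty $\cA=\cA_{ij}$. The orders indexed by $\cA$ are independent, and uniform subject to $j$ preceding $i$. Thus $E\xi_{lk}=1/3$ and $E\xi_{lk}\xi_{l'k}=1/6$ for $l\ne l'$.

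\emph{Quantile correction.} There are $m\le d$ indices $l$ with $\rho_{il}\rho_{lj}\ne0$. The value of $Y_{ijk}$ is determined by one of $(m+2)!/2$ equally likely relative orders, and this number divides $N$. So $Y_{ijk}$ is uniform on a list $y_1\le\cdots\le y_N$, with repetitions allowed, whose mean is $W/3$. Every pattern of the $m$ indicators is possible. Hence $y_1$ is the sum of the negative terms $\rho_{il}\rho_{lj}$ and $y_N$ is the sum of the positive ones, so $y_1+y_N=W$.

If the empirical and true distribution functions differ everywhere by less than $1/(2N)$, then $q_r=y_r$ for all $r$. In that case
\[
\psi_{ij}=\frac32\cdot\frac W3-\frac W4=\frac W4 .
\]
The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} bounds the probability of a deviation of at least $t$ by $2e^{-2|\cA|t^2}$. Finally $|\cA|$ is binomial with parameters $M$ and $1/2$, so $Ee^{-|\cA|/(2N^2)}\le e^{-M/(8N^2)}$. This proves \eqref{eq:claim}.

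\emph{Linear correction.} The variable $u_k$ is the average of the $p-2$ exchangeable indicators $\xi_{lk}$. It has mean $1/3$ and variance $(p+1)/\{18(p-2)\}$. Hence $|w_k|\le1$, $Ew_k=0$ and $Ew_k\xi_{lk}=Ew_ku_k=-1/12$. Therefore $E(1+w_k)\xi_{lk}=1/4$. With bars denoting averages over $\cA$,
\[
\psi_{ij}-\frac W4=\sum_{l\ne i,j}\rho_{il}\rho_{lj}\Big\{\overline{(1+w)\xi_l}-\frac14-\bar w\,\bar\xi_l\Big\}.
\]
Each brace has conditional $L^2$ norm at most $3|\cA|^{-1/2}$. Since $E[1\{\cA\ne\emptyset\}/|\cA|]\le4/(M+1)$, this proves \eqref{eq:claim}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:sample}]
Let $\check{\bm T}$ be the computed factor. Let $\tT$ be the unthresholded output of the same rule on the exact factors with the same profile. Given the profile, the error of a least squares coefficient is distributed as $rZ/\sqrt{\chi^2_\nu}$. Here $Z$ is standard normal and independent of $\chi^2_\nu$, $\nu\ge n-p$, and $r\le2$ is a ratio of conditional standard deviations. For $q=\lceil\log2M\rceil$, the $L^q$ norms of $Z^2$ and $1/\chi^2_\nu$ are at most $2q$ and $1/(\nu-2q)$. The expected maximum of the $M$ squared errors in any one entry is therefore $O(M^{1/q}q/n)=o(1/p)$.

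Since $p=o(n)$, the smallest eigenvalue of the Gram matrix of the data is at least $n/4$ with probability tending to one. On this event, the optimality conditions show that the penalty changes each coefficient by at most $2\lambda\sqrt p/n=o(p^{-1/2})$. Thresholding changes each entry by at most $\delta$. The Lipschitz condition now gives $\|\check{\bm T}-\tT\|_F^2=o_P(p)$.

All rows of both factors have length at least one, and $\bm\Sigma$ has eigenvalues in $[1/2,3]$. So the correlation of two residuals is a Lipschitz function of the two rows. Apply \eqref{eq:loss} and Fischer's inequality to $\check{\bm T}$, using the disjoint pairs that define $J_s$. This gives $\sqrt\Delta\ge\sqrt{J_s}-o_P(1)$. The proof of Theorem \ref{thm:lower} shows that $EJ_s\ge c_1\theta^6$ for some $s$, with $c_1$ depending only on $K$. As $0\le J_s\le1$, we have $\Pr(J_s\ge c_1\theta^6/2)\ge c_1\theta^6/2$. The first assertion follows with $c=c_1/4$. Convergence in Frobenius norm would imply $\Delta\to0$ in probability, which gives the second.
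\end{proof}

\end{document}
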